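# Algorithm and Hardness for Dynamic Attention with a Changing Query Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is the core computation of large language models (LLMs). Given $Q,K,V\in\mathbb R^{n\times d}$, it outputs $D^{-1}AV$, where $A:=\exp(QK^\top)$ and $D:=\mathrm{diag}(A\mathbf 1_n)$. Previous work [Brand, Song and Zhou, arXiv 2023] maintains this output under entry updates to $K$ and $V$. For $d=n$, it achieves truly subquadratic updates together with truly sublinear queries. We ask what happens when entries of $Q$ change as well, and we determine the entire trade-off.

- **Hardness.** Three naive data structures have (update, query) times of order $(1,nd)$, $(n,n)$ and $(nd,1)$. We prove that every exact data structure on the real RAM is, up to constant factors, no faster than one of them. This holds for all $n,d\ge2$, with unlimited preprocessing and space. It also holds in the cell-probe model for numbers with polynomially many bits.
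- **Algorithm.** If updates to $Q$ are announced $n^\tau$ steps early, then for $d=n$ we achieve amortized update time $n^{\omega(1,1,\tau)-\tau+o(1)}$ and query time $O(n^\tau)$. Whenever $\omega(1,1,\tau)=2$, this update exponent is optimal for sublinear query time.

These lower bounds use no conjecture. The same method shows that the gradient of attention, unlike its output, is already hard to maintain under updates to $K$.

## 1 Introduction

Large language models are built from attention layers [VSP+17]. Each of the $n$ tokens in a text carries a query, a key and a value. A layer compares every query with every key and uses the scores to average the values. Recomputing all of this after a small change looks wasteful, so it is natural to try to maintain the output.

**Definition 1.1 (Static attention).** For $Q,K,V\in\mathbb R^{n\times d}$, let
$$\mathsf{Att}(Q,K,V):=D^{-1}AV,\qquad A:=\exp(QK^\top),\qquad D:=\mathrm{diag}(A\mathbf 1_n),$$
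where $\exp$ acts on each entry.

Van den Brand, Song and Zhou [BSZ23] introduced the dynamic problem. For $d=O(n)$ and $\tau\in(0,1]$, their lazy data structure changes an entry of $K$ or $V$ in amortized time $O(n^{\omega(1,1,\tau)-\tau})$. It returns an output entry in time $O(n^\tau)$.

Their Definition 5.8 also permits changes to $Q$, but none of their procedures performs one. (Their Theorem 4.1 mentions $Q$ when describing UpdateK, which modifies $K$.) Yet $Q$ changes whenever a token is edited or a model is trained. We therefore study the problem with all three kinds of update.

**Definition 1.2 ($\mathsf{ODAMV}^+(n,d)$).** A data structure for this problem supports the following operations.

1. Init$(Q,K,V)$: preprocess three $n\times d$ matrices.
2. UpdateQ$(i,j,\delta)$, UpdateK$(i,j,\delta)$, UpdateV$(i,j,\delta)$: add $\delta\in\mathbb R$ to entry $(i,j)$ of the named matrix.
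3. Query$(i,j)$: return $\mathsf{Att}(Q,K,V)_{i,j}$ exactly.

An update to $Q$ looks like the easy case. It changes only $d$ output entries, whereas an update to $K$ changes all $nd$. For linear attention $QK^\top V$, it takes $O(d)$ time once $K^\top V$ is stored. This suggests our question:

*Can updates to $Q$ be handled as efficiently as updates to $K$ and $V$?*

The answer is no. Nothing improves on the naive solutions by more than a constant factor.

### 1.1 Our Results

Throughout, $n,d\ge2$, and $u,q\ge1$ denote the amortized update and query times. Our main result describes all achievable pairs.

**Theorem 1.3 (Trade-off, informal version of Lemma 4.1 and Theorem 5.1).** *The problem $\mathsf{ODAMV}^+(n,d)$ can be solved with $(u,q)$ of order $(1,nd)$, $(n,n)$ or $(nd,1)$. Conversely, every real RAM data structure satisfies the following, even if only $Q$ is updated.*

- *If $q\le n/2$, then $u\ge nd/4$.*
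- *If $u\le(n-1)/4$, then $q\ge nd/4$.*

The lower bound holds for almost every initial input and for arbitrarily small increments, so slowly changing parameters do not help. Advance notice does help, and we determine by how much.

**Theorem 1.4 (Lookahead, informal version of Theorems 4.2 and 5.5).** *Let $d=n$, and suppose each update to $Q$ is announced $\lceil n^\tau\rceil$ such updates early.*

- *There is a data structure with $u=n^{\omega(1,1,\tau)-\tau+o(1)}$ and $q=O(n^\tau)$.*
- *Every data structure with $q\le n/2$ has $u=\Omega(n^{2-\tau})$.*

The exponents agree when $\omega(1,1,\tau)=2$. This holds for $\tau\le0.321$ by [VXXZ24], and for $\tau\le1/2$ by the recent bounds quoted in [ANV26, Eq. (1.1)].

Training also needs gradients. For these, updates to $K$ are already hard.

**Theorem 1.5 (Gradient, informal version of Theorem 5.6).** *Maintaining the gradient with respect to $V$ under updates to $K$ requires $u\ge nd/4$ whenever $q\le n/2$.*

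Finally, the trade-off does not depend on infinite precision or on a particular instruction set.

**Theorem 1.6 (Finite precision, informal version of Theorem 6.1).** *Let $d=n$ and fix $\epsilon>0$. Suppose that inputs, answers and memory cells have $w\ge n^{2+\epsilon}$ bits, and that there are $\mathrm{poly}(n)$ cells. Then, up to constants, the three pairs in Theorem 1.3 are also the optimal pairs in the cell-probe model.*

For $O(\log n)$-bit numbers we prove only a reduction (Lemma 6.5). Our lower bounds do not apply to maintaining the output when $Q$ is fixed.

### 1.2 Related Work

**Dynamic Attention.** The lower bound of [BSZ23] assumes a hinted matrix-vector conjecture of [BNS19]. Alman and Vassilevska Williams [AV26] refuted that conjecture for small $\tau$, and noted that dynamic attention loses its lower bound in that range. Their data structure was extended to wider ranges in [Maj26, ANV26]. For the problem with updates to $Q$, Theorem 1.3 gives an unconditional real RAM bound that is polynomially larger than the conditional one.

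**Static Attention Computation.** Alman and Song [AS23] proved that approximating attention is hard under SETH. Under the same hypothesis, Haverbeck et al. [HAP+26] show that a new query vector needs $n^{1-o(1)}$ time after polynomial preprocessing. Their result tolerates much larger error than ours, but it concerns logarithmic $d$ and does not capture the factor $d$. Lin and Myrisiotis [LM26] transfer circuit lower bounds to real machines without preprocessing by fixing an execution trace, a device we also use.

Space lower bounds of order $nd$ are known in bits [HO25] and in continuous coordinates [Jen26]. The latter, like our proof, uses the independence of exponentials. These results bound how much must be stored. We bound how much must be *read* after one number changes, however much is stored.

**Dynamic Maintenance.** Frandsen, Hansen and Miltersen [FHM01] proved unconditional bounds for dynamic algebraic problems, including $\Omega(n)$ per operation for $n\times n$ matrix multiplication. Counting parameters to limit the value of preprocessing goes back to Motzkin [Mot55] and Belaga [Bel58]. Our cell-probe argument adapts Miltersen's bound for polynomial evaluation over large fields [Mil95] to approximate real answers. Combining lookahead with fast matrix multiplication is also an established idea; see [SM10].

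**Roadmap.** Section 2 fixes the models, and Section 3 outlines the proofs. Section 4 gives the data structures. Section 5 proves the real RAM lower bounds, and Section 6 treats finite precision.

## 2 Preliminary

We write $[n]:=\{1,\dots,n\}$, $\circ$ for the entrywise product, and $\log$ for $\log_2$. Rows and columns of $M$ are $M_{i,*}$ and $M_{*,j}$. A set is *null* if it has Lebesgue measure zero.

Let $\mathcal T_{\rm mat}(a,b,c)$ be the cost of an $a\times b$ by $b\times c$ matrix product, including input and output. Let $\omega(a,b,c)$ be the exponent of $\mathcal T_{\rm mat}(n^a,n^b,n^c)$. It is symmetric in its arguments.

**Definition 2.1 (Real RAM).** The machine has a finite program, which may depend on $n$ and $d$, a constant number of registers, and unboundedly many memory cells. Registers and cells hold reals. In one step the machine can:

- load or store a cell, using indirect addressing;
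- apply to registers one of finitely many real-analytic functions with open domains, such as constants, $+,-,\times,\div,\exp$ and $\ln$;
- take a floor, branch on a sign, or draw a random bit.

Only the memory persists between operations. Answers must be exact. In our lower bounds, Init is free and may produce any memory content, possibly at random.

**Definition 2.2 (Amortized time).** A data structure has amortized times $(u,q)$ if for each initial input there is a finite $B$ such that every fixed sequence of $a$ updates and $b$ queries has expected cost at most $au+bq+B$.

**Definition 2.3 (Lookahead).** With lookahead $L\ge1$, Init is told the first $L$ updates to $Q$. The $s$-th update to $Q$ comes with the position and increment of the $(s+L)$-th. Other operations are not announced.

**Fact 2.4 (Standard).**

- *Part 1. A real-analytic function on a connected open set is identically zero or has a null zero set.*
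- *Part 2. If $T<R$, a smooth image of an open subset of $\mathbb R^T$ is null in $\mathbb R^R$.*

## 3 Technique Overview

### 3.1 Algorithm

**Lazy Update.** An update to $K$ or $V$ changes one term of $AV=\sum_kA_{*,k}V_{k,*}$. As in [BSZ23], we record which terms are stale, correct for them during a query, and periodically absorb them with one matrix product.

**Prepared Rows.** An update to $Q$ changes every term of this sum, so it cannot be deferred in the same way. With lookahead $L$, we instead build the next $L$ modified rows of $A$ early and multiply them by $V$ together.

### 3.2 Hardness

**Counting Parameters.** Add $\delta$ to one entry of $Q$. For linear attention, the new output row is an affine function of $\delta$, described by $2d$ numbers. For softmax attention and suitable keys, it is
$$\frac{\sum_k x^{k-1}V_{k,*}}{\sum_kx^{k-1}},\qquad x=e^\delta .$$
This function determines all $nd$ entries of $V$, even on a tiny interval.

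The data structure may choose which cells to read after seeing $\delta$. However, it has only countably many execution traces, so one trace serves a non-null set of increments. The cells read on that trace determine the whole function, and hence there are at least $nd$ of them. More generally, $t$ updates and $m$ queries expose about $n(t+m)$ parameters.

**Finite Precision.** We hide a matrix $Z$ either in $V$ or in a small perturbation of $K$. In both cases, attention approximately evaluates a polynomial with coefficients $Z$. Two such polynomials are close on very few grid points. One short sequence of probes would therefore identify $Z$ up to a short list, which counting rules out.

## 4 Main Upper Bound

Section 4.1 records the naive data structures, and Section 4.2 presents the one with lookahead. Let $\overline V:=[V\ \ \mathbf 1_n]$, so that
$$\mathsf{Att}(Q,K,V)_{i,j}=(A\overline V)_{i,j}\,/\,(A\overline V)_{i,d+1}.\tag{1}$$

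### 4.1 Three Naive Data Structures

**Lemma 4.1.** *The problem $\mathsf{ODAMV}^+(n,d)$ has deterministic solutions with worst-case (update, query) times of order $(1,nd)$, $(n,n)$ and $(nd,1)$.*

*Proof.* **Part 1.** Store only $Q,K,V$. A query computes a row of $A$ in $O(nd)$ time and applies Eq. (1).

**Part 2.** Also store $A$. UpdateQ$(i,j,\delta)$ multiplies row $i$ entrywise by $\exp(\delta K_{*,j})^\top$. UpdateK$(k,j,\delta)$ multiplies column $k$ entrywise by $\exp(\delta Q_{*,j})$. A query takes two inner products of length $n$.

**Part 3.** Also store $A\overline V$. An update to $Q$ recomputes one row. Any other update replaces one term $A_{*,k}\overline V_{k,*}$. Both take $O(nd)$ time. ∎

### 4.2 Data Structure with Lookahead

**Theorem 4.2 (Main algorithm).** *Let $L\in[n]$ and $\mathcal T:=\mathcal T_{\rm mat}(n,L,d)+\mathcal T_{\rm mat}(L,n,d)$. With lookahead $L$, there is a deterministic data structure using $O(n^2+nd)$ space such that:*

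- *Init takes $O(n^2d)$ time.*
- *UpdateQ, UpdateK and UpdateV take $O(\mathcal T/L)$ amortized time.*
- *Query takes $O(L)$ worst-case time.*

**Algorithm 1.** The members are $Q,K,\overline V,A$, frozen copies $K^0,\overline V^0$, matrices $E,C,W,Y$, and a set $\Gamma\subseteq[n]$. A *phase* consists of $L$ updates of any kind and ends with Recompute.

- **Init.** Compute $A$. Set $K^0\gets K$, $\overline V^0\gets\overline V$, $E\gets A$, $C\gets A\overline V$ and $\Gamma\gets\emptyset$. Call Prepare.
- **Prepare.** Let $(i_s,j_s,\delta_s)$, $s\in[L]$, be the next $L$ updates to $Q$.
  1. For $s=1,\dots,L$, let $z$ be $W_{s',*}$ for the largest $s'<s$ with $i_{s'}=i_s$, or $E_{i_s,*}$ if there is none. Set $W_{s,*}\gets z\circ\exp(\delta_sK^0_{*,j_s})^\top$.
  2. Set $Y\gets W\overline V^0$.
- **UpdateQ**, on its $s$-th call in the phase. Update $Q$ and $A$ as in Part 2 of Lemma 4.1. Set $E_{i_s,*}\gets W_{s,*}$ and $C_{i_s,*}\gets Y_{s,*}$.
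- **UpdateK, UpdateV**, in row $k$. Update the entry and, for UpdateK, column $k$ of $A$. Insert $k$ into $\Gamma$.
- **Query$(i,j)$.** Return the ratio of entries $(i,j)$ and $(i,d+1)$ of
$$C+A_{*,\Gamma}\overline V_{\Gamma,*}-E_{*,\Gamma}\overline V^0_{\Gamma,*}.\tag{2}$$
- **Recompute.** Replace $C$ by the matrix (2). Copy columns $\Gamma$ of $A$ into $E$, and rows $\Gamma$ of $K,\overline V$ into $K^0,\overline V^0$. Empty $\Gamma$ and call Prepare.

The theorem follows from the next two lemmas.

**Lemma 4.3 (Correctness).** *Between operations, the matrix (2) equals $A\overline V$.*

*Proof.* We maintain
$$A=\exp(QK^\top),\qquad E=\exp(Q(K^0)^\top),\qquad C=E\overline V^0,$$
and that $K,\overline V$ agree with $K^0,\overline V^0$ in all rows outside $\Gamma$. These invariants give $A_{*,k}\overline V_{k,*}=E_{*,k}\overline V^0_{k,*}$ for $k\notin\Gamma$, which implies the lemma.

Init establishes the invariants, and UpdateK and UpdateV preserve them. The frozen copies are constant during a phase. By induction on $s$, the row $W_{s,*}$ is therefore row $i_s$ of $\exp(Q(K^0)^\top)$ after the $s$-th update to $Q$. So UpdateQ preserves the invariants too. Recompute makes the frozen copies current and sets $E=A$ and $C=A\overline V$. ∎

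**Lemma 4.4 (Running time).** *Algorithm 1 meets the bounds of Theorem 4.2.*

*Proof.* The bounds on space and Init are immediate. An update takes $O(n+d)$ time. Since $|\Gamma|\le L$, a query takes $O(L)$ time. Recompute, including Prepare, performs three matrix products and $O(nd+L(n+d))$ other steps. A phase therefore costs $O(\mathcal T)$, excluding its queries. ∎

## 5 Main Lower Bound

Section 5.1 bounds memory reads by a count of parameters. Section 5.2 applies this to attention and proves the main theorem. Sections 5.3 and 5.4 treat lookahead and gradients.

A *script* is a finite list of operations with fixed positions, in which every increment, performed or announced, is $0$ or $\pm$ a coordinate of a vector $\delta\in\mathbb R^t$. Its output is the list of query answers. A *probe* is a cell that the script loads before writing to it. The running time is at least the number of probes.

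Fix $i\in[n]$ and nonempty sets $I,J\subseteq[d]$ of sizes $t$ and $m$. The script Burst$(I,J)$ has three steps:

1. Add $\delta_l$ to $Q_{i,l}$ for each $l\in I$.
2. Query $(i,j)$ for each $j\in J$.
3. Undo the updates.

**Theorem 5.1 (Main lower bound).** *Fix a real RAM data structure for $\mathsf{ODAMV}^+(n,d)$. For almost every $(Q,K,V)$, from every memory state representing it, and for almost every $\delta$, Burst$(I,J)$ makes at least $(n-1)t+nm$ probes with probability one. Consequently,*
$$2t\,u+m\,q\ \ge\ (n-1)t+nm\qquad\text{for all }t,m\in[d].\tag{3}$$

Taking $(t,m)=(1,d)$ and $(t,m)=(d,1)$ gives the two implications in Theorem 1.3. If neither of their hypotheses holds, then $u$ and $q$ are both $\Omega(n)$. Thus Lemma 4.1 lists all optimal pairs.

### 5.1 From Parameters to Probes

Let $f(\theta,\delta)$ be a real-analytic map $\mathbb R^p\times\mathbb R^t\to\mathbb R^m$. We say that $f$ *exposes $R$ parameters* if, at some $\theta^*$, there are $R$ linearly independent functions among
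$$\delta\mapsto\frac{\partial f}{\partial\theta_a}(\theta^*,\delta),\qquad a\in[p].$$

**Lemma 5.2.** *Suppose $f$ exposes $R$ parameters. Fix a data structure and a script. There is a null set $\mathcal N\subseteq\mathbb R^p$ such that for every $\theta\notin\mathcal N$, every memory content and every random string, the following set is null:*
$$\{\delta:\text{the script outputs }f(\theta,\delta)\text{ using fewer than }R\text{ probes}\}.$$

*Proof.* The *trace* of a terminating run records its instructions, addresses, floor values and random bits. There are countably many traces.

Consider a trace with $T$ probes. Delete its branches, and replace its floors and random bits by the recorded constants. This leaves a straight-line program $F(c,\delta)$, where $c\in\mathbb R^T$ lists the initial contents of the probed cells. The map $F$ is analytic on an open domain and gives the output of every run with this trace.

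A *chart* consists of a trace with $T<R$ and open boxes $X\subseteq\mathbb R^T$, $Y\subseteq\mathbb R^t$ with rational corners, such that $X\times Y$ lies in the domain of $F$. (If $T=0$, then $X$ is a point.) The chart *explains* $\theta$ if $F(c,\cdot)=f(\theta,\cdot)$ on $Y$ for some $c\in X$. Let $\mathcal N$ be the set of all $\theta$ explained by some chart. There are countably many charts, so $\mathcal N$ is null by Claim 5.3.

Now fix $\theta$, a memory content and a random string for which the displayed set is not null. Some non-null subset $\mathcal E$ of it has a single trace, and hence a single vector $c$. Countably many charts of this trace cover $\{c\}\times\mathcal E$. For one of them, $c\in X$ and $\mathcal E\cap Y$ is not null. By Part 1 of Fact 2.4, $F(c,\cdot)=f(\theta,\cdot)$ on all of $Y$. Thus $\theta\in\mathcal N$. ∎

**Claim 5.3.** *The set of $\theta$ explained by a given chart is null.*

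*Proof.* Renumber so that $g_a:=\frac{\partial f}{\partial\theta_a}(\theta^*,\cdot)$, $a\in[R]$, are independent. By analyticity, they remain independent on $Y$. Hence the vectors $(g_1(\delta)_j,\dots,g_R(\delta)_j)$, over $\delta\in Y$ and $j\in[m]$, span $\mathbb R^R$. Choose pairs $(\delta^{(s)},j_s)$, $s\in[R]$, that give a basis, and define
$$\Psi(\theta):=\big(f(\theta,\delta^{(s)})_{j_s}\big)_{s\in[R]} .$$

The Jacobian determinant of $\Psi$ in $\theta_1,\dots,\theta_R$ is analytic and nonzero at $\theta^*$, so it is nonzero outside a null set. Wherever it is nonzero, $\theta\mapsto(\Psi(\theta),\theta_{R+1},\dots,\theta_p)$ is a local diffeomorphism. It follows that $\Psi$ pulls null sets back to null sets.

If the chart explains $\theta$, then $\Psi(\theta)$ lies in the image of $X$ under $c\mapsto(F(c,\delta^{(s)})_{j_s})_{s\in[R]}$. This image is null by Part 2 of Fact 2.4. ∎

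### 5.2 Hardness of Updating $Q$

**Lemma 5.4.** *Let $\theta=(Q,K,V)$, and let $f(\theta,\delta)$ be the correct output of Burst$(I,J)$. Then $f$ exposes $(n-1)t+nm$ parameters.*

*Proof.* The softmax denominators are positive, so $f$ is analytic. Fix $l_0\in I$. Let $\theta^*$ have $K_{k,l_0}=k-1$ for all $k$ and $V_{1,j}=1$ for all $j$. All other entries, including those of $Q$, are zero.

Put $x:=e^{\delta_{l_0}}$ and $\sigma(x):=\sum_{k=1}^nx^{k-1}$. At $\theta^*$, key $k$ has weight $x^{k-1}/\sigma$, and $f_j=1/\sigma$. For $j,j'\in J$ and $l\in I$, we get
$$\frac{\partial f_j}{\partial V_{k,j'}}=\mathbf 1[j=j']\,\frac{x^{k-1}}{\sigma}\qquad(k\in[n]),$$
$$\frac{\partial f_j}{\partial K_{k,l}}=\delta_l\,\frac{x^{k-1}}{\sigma}\,(V_{k,j}-f_j)=-\frac{\delta_l\,x^{k-1}}{\sigma^2}\qquad(2\le k\le n).$$

Consider a vanishing linear combination, with coefficients $b_{k,j'}$ for the first family and $a_{k,l}$ for the second. For each $j\in J$, it says
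$$\sigma(x)\sum_{k=1}^nb_{k,j}x^{k-1}=\sum_{l\in I}\delta_l\sum_{k=2}^na_{k,l}x^{k-1}.$$
Differentiating in $\delta_l$ gives $a_{k,l}=0$ for $l\ne l_0$. What remains equates a polynomial in $x$ with $\ln x$ times another polynomial. Since $\ln x$ is not a rational function, both polynomials vanish. So all coefficients are zero. ∎

*Proof of Theorem 5.1.* The first statement follows from Lemmas 5.2 and 5.4 and Fubini's theorem.

For Eq. (3), fix an input outside the null set and any $\eta>0$. Run Burst$(I,J)$ for $N$ rounds, drawing $\delta$ uniformly from $[0,\eta]^t$ afresh each time. Every round starts with the original matrices, and its $\delta$ is independent of the memory at that moment. So every round almost surely takes at least $(n-1)t+nm$ steps. By Definition 2.2,
$$N\big((n-1)t+nm\big)\le N(2tu+mq)+B.$$
Divide by $N$ and let $N\to\infty$. ∎

### 5.3 Hardness with Lookahead

**Theorem 5.5.** *With lookahead $L$, every real RAM data structure for $\mathsf{ODAMV}^+(n,d)$ satisfies $(L+2)u+dq\ge nd$.*

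*Proof.* A round adds $0$ to $Q_{1,1}$ exactly $L$ times, adds $\delta$, queries all of row $1$, and adds $-\delta$.

The first two updates of a round announce its increments $\delta$ and $-\delta$. The other $L$ updates announce the zeros of the next round. Thus each round is a script in its own $\delta$, and the memory at its start is independent of that $\delta$. By Lemma 5.4, its output exposes at least $nd$ parameters. Apply Lemma 5.2 and repeat rounds as in the proof of Theorem 5.1. ∎

### 5.4 Hardness of the Gradient

For a fixed $G\in\mathbb R^{n\times d}$, the gradient of $\langle G,\mathsf{Att}(Q,K,V)\rangle$ with respect to $V$ is $(D^{-1}A)^\top G$.

**Theorem 5.6.** *Every real RAM data structure that preprocesses $Q,K,G$, supports UpdateK, and returns entries of $(D^{-1}A)^\top G$ satisfies $2u+dq\ge nd$.*

*Proof.* A round adds $\delta$ to $K_{1,1}$, queries all of row $1$, and undoes the update. Let $f(\theta,\delta)$ be its output, where $\theta=(Q,K,G)$. Choose $\theta^*$ with $K=0$ and $Q_{i,1}=i$ for all $i$. With $x=e^\delta$,
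$$\frac{\partial f_j}{\partial G_{i,j'}}=\mathbf 1[j=j']\,\frac{x^i}{x^i+n-1}.$$
For different $i$, these rational functions vanish to different orders at $x=0$, so they are independent. Hence $f$ exposes $nd$ parameters. Apply Lemma 5.2 and repeat rounds. ∎

## 6 Lower Bound for Finite Precision

Section 6.1 proves that a static evaluation problem is hard, and Section 6.2 reduces it to attention. Section 6.3 considers logarithmic precision.

In the cell-probe model, the memory has $S\ge nd$ cells of $w$ bits each. Only memory accesses are charged, and a shared random string is free. Matrix entries are multiples of $2^{-w}$ in $[0,1]$. An answer is correct if its additive error is at most $2^{-w}$. In every fixed operation sequence, each group of at most $d$ consecutive queries must be entirely correct with probability at least $2/3$.

**Theorem 6.1 (Formal version of Theorem 1.6).** *There is an absolute constant $c>0$ with the following property. Let $1\le h\le d/2$ be an integer, and put $\Lambda:=h\,n^{1/h}\log S$. Every cell-probe data structure supporting UpdateQ and Query satisfies*
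$$\min\{hu+dq,\ du+q\}\ \ge\ c\cdot\min\{nd,\ w/\Lambda\}.$$

For constant $h$ and $w\ge nd\Lambda$, this leaves the same three pairs as Theorem 1.3. All three are attained with $O(n^2+nd)$ cells. One stores only the inputs, or also the exact matrix $QK^\top$, or also the rounded output, which is rewritten after every update.

**Parameters.** Since $u,q\ge1$, we may assume $w\ge C_0\Lambda$ for a large absolute constant $C_0$. Let $\beta$ be the least power of two with $\beta\ge n^{1/h}$, so that $2\le\beta\le2n^{1/h}$. Put
$$r:=d-h,\qquad b:=\lfloor w/10\rfloor,\qquad g:=\lfloor b/(4h\beta)\rfloor,\qquad H:=3ne^h .$$
For large enough $C_0$, we have
$$b\ge w/20\ge4,\qquad w\ge\log S,\qquad 2^b\ge Hd^2,\qquad 2^g\ge6\beta,\qquad \frac{g}{\log S}\ge\frac{w}{320\Lambda}.\tag{4}$$

### 6.1 Approximate Polynomial Evaluation

Let $\mathcal G_p$ be the set of multiples of $2^{-p}$ in $[0,1)$. Let row $k$ of the $n\times h$ matrix $\kappa$ hold the base-$\beta$ digits of $k-1$. These rows are distinct, and the first is zero. For $s\in[0,1]^h$, define
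$$\mu_k(s):=\exp(\langle\kappa_{k,*},s\rangle/\beta),\qquad\sigma(s):=\sum_{k=1}^n\mu_k(s)\le H/3 .$$

An *instance* is a matrix $Z\in\mathcal G_b^{n\times r}$ whose first row is zero. A *point* is a pair $(s,y)\in\mathcal G_g^h\times\mathcal G_g^r$. The task is to approximate
$$P_Z(s,y):=\sum_{k=1}^n\mu_k(s)\,\langle Z_{k,*},y\rangle .$$

**Lemma 6.2.** *Suppose every instance is encoded in $S$ cells of $w$ bits. Suppose a deterministic decoder, given a point, makes at most $T\ge1$ probes and returns $P_Z(s,y)$ within $2^{-2b-2}$, with probability at least $1/2$ over a uniform instance and point. Then $T=\Omega(\min\{nd,\ g/\log S\})$.*

*Proof.* Pad the decoder to exactly $T$ probes, and let $\alpha:=S^{-T}/4$.

Suppose first that $(h+1)\beta2^{-g}>\alpha^2/4$. Since $(h+1)\beta\le2S$, this gives $g<(2T+1)\log S+7$, and we are done. So assume
$$(h+1)\beta\,2^{-g}\le\alpha^2/4.\tag{5}$$

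By averaging, at least a third of the instances are answered correctly on at least a quarter of the points. For each such $Z$, one of the $S^T$ address sequences is followed on a set $\mathcal E_Z$ of correctly answered points of density at least $\alpha$. Label $Z$ by this sequence and the contents of its cells. There are at most $(S2^w)^T$ labels.

Suppose $Z\ne Z'$ share a label. On $\mathcal E_Z\cap\mathcal E_{Z'}$, the decoder gives the same answer for both, so $|P_Z-P_{Z'}|\le2^{-2b-1}$ there. By Claim 6.3 and Eq. (5), this intersection has density at most $\alpha^2/4$.

If $M:=2/\alpha=8S^T$ instances shared a label, the union of their sets would have density at least
$$M\alpha-\frac{M^2}{2}\cdot\frac{\alpha^2}{4}=\frac32,$$
which is impossible. Therefore
$$\tfrac13\,2^{b(n-1)r}\le(S2^w)^T\cdot8S^T .$$
Taking logarithms and using Eq. (4), we get $b(n-1)r\le3Tw+5\le4Tw$. Hence $T\ge(n-1)r/80=\Omega(nd)$. ∎

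**Claim 6.3 (Separation).** *For instances $Z\ne Z'$, at most an $(h+1)\beta2^{-g}$ fraction of the points satisfy $|P_Z-P_{Z'}|<2^{-2b}$.*

*Proof.* Let $\Delta:=2^{-g}/\beta$ and $\lambda:=2^{-2g\beta}$.

**Part 1. One variable.** Let $p$ be a polynomial of degree below $\beta$ with a coefficient of magnitude at least $\gamma>0$. Consider any subset of $[0,2]$ with pairwise distances at least $\Delta$. We show that fewer than $\beta$ of its elements satisfy $|p(x)|<\lambda\gamma$.

Otherwise, interpolate $p$ at $\beta$ such elements. In each Lagrange basis polynomial, the magnitudes of the coefficients sum to at most $(3/\Delta)^{\beta-1}$. Since $6/\Delta\le2^{2g}$ by Eq. (4), we reach the contradiction
$$\gamma<\beta\,(3/\Delta)^{\beta-1}\lambda\gamma\le(6/\Delta)^\beta\lambda\gamma\le\gamma .$$

**Part 2. All variables.** Put $x_a:=e^{s_a/\beta}$. Each $x_a$ and each $y_l$ is uniform on $2^g$ elements of $[0,2]$ with pairwise distances at least $\Delta$. The $\mu_k$ are distinct monomials in $x_1,\dots,x_h$, with individual degrees below $\beta$.

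Choose $k,l$ with $|Z_{k,l}-Z'_{k,l}|\ge2^{-b}$. The coefficient of $\mu_k$ in $P_Z-P_{Z'}$ is $\langle Z_{k,*}-Z'_{k,*},y\rangle$. Condition on the coordinates of $y$ other than $y_l$, and apply Part 1 to $y_l$. This coefficient has magnitude at least $2^{-b}\lambda$, except with probability at most $\beta2^{-g}$.

Now substitute $x_1,\dots,x_h$ one at a time. Suppose the current polynomial has a coefficient of magnitude at least $\gamma$. Then some monomial in $x_{a+1},\dots,x_h$ is multiplied by a polynomial in $x_a$ that contains this coefficient. By Part 1, a coefficient of magnitude at least $\lambda\gamma$ remains after substituting $x_a$, except with probability at most $\beta2^{-g}$.

If none of the $h+1$ steps fails, then
$$|P_Z-P_{Z'}|\ge2^{-b}\lambda^{h+1}\ge2^{-b-4gh\beta}\ge2^{-2b}.\qquad∎$$

### 6.2 Reduction to Attention

*Proof of Theorem 6.1.* Use either construction of Claim 6.4. Its amortized cost per round is $X=2hu+rq$ or $X=2du+q$, respectively. There are finitely many instances, so one constant $B$ in Definition 2.2 serves them all.

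Draw $Z$ uniformly, and run $N\ge\max\{B,1\}$ rounds with independent uniform points. Some round has expected cost at most $X+1$. Let $T:=\lceil6(X+1)\rceil$. By Markov's inequality, that round is correct and makes at most $T$ probes with probability at least $2/3-1/6=1/2$.

Fix the random string and the points of the earlier rounds so that this probability remains at least $1/2$. The memory at the start of the round now depends only on $Z$. Simulate the round, keeping its writes in scratch space and stopping after $T$ probes. This is a decoder as in Lemma 6.2. By that lemma and Eq. (4), $X=\Omega(\min\{nd,w/\Lambda\})$. ∎

**Claim 6.4.** *For each of the following two patterns, $Z$ can be encoded in matrices $Q,K,V$ so that correct answers determine $P_Z(s,y)$ within $2^{-2b-2}$:*

- *Part 1. $h$ updates to $Q$, then $r$ queries, then $h$ updates restoring $Q$.*
- *Part 2. $d$ updates to $Q$, then one query, then $d$ updates restoring $Q$.*

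*The operations and the decoding rule depend only on $(s,y)$.*

*Proof.* Both constructions start with $Q=0$, and all their entries are multiples of $2^{-w}$ in $[0,1]$.

**Part 1.** Let $K:=[\kappa/\beta\ \ 0]$ and $V:=[Z\ \ 0]$. Set the first $h$ entries of $Q_{1,*}$ to $s$, and query $(1,l)$ for $l\in[r]$. The exact answers are
$$f_l=\frac{\sum_k\mu_k(s)Z_{k,l}}{\sigma(s)},\qquad\text{so}\qquad P_Z(s,y)=\sigma(s)\sum_ly_lf_l .$$
Using the approximate answers causes an error of at most $Hd\,2^{-w}\le2^{-9b}$.

**Part 2.** Let $\rho:=2^{-4b}$ and $K:=[\kappa/\beta\ \ \rho Z]$. Let $V_{1,1}:=1$, with all other entries of $V$ zero. Set $Q_{1,*}$ to $(s,y)$ and query $(1,1)$. The first row of $K$ is zero, so the exact answer $f$ satisfies
$$1/f=\sum_k\mu_k(s)\exp(\rho\langle Z_{k,*},y\rangle).$$
Here $0\le\rho\langle Z_{k,*},y\rangle\le\rho d\le1$. Since $|e^z-1-z|\le z^2$ on $[0,1]$, we have
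$$1/f\le H,\qquad|1/f-\sigma(s)-\rho P_Z(s,y)|\le H\rho^2d^2 .$$

A correct answer $\widetilde f$ has $|\widetilde f-f|\le2^{-w}\le1/(2H)$, and hence $|1/\widetilde f-1/f|\le2H^22^{-w}$. By Eq. (4), the estimate $(1/\widetilde f-\sigma(s))/\rho$ has error at most
$$Hd^2\rho+2H^22^{-w}/\rho\le2^{-3b}+2^{1-4b}\le2^{-2b-2}.\qquad∎$$

### 6.3 Logarithmic Precision

Theorem 6.1 gives nothing when $w=O(\log n)$. In that regime, we show that fast updates to $Q$ would speed up the counting version of the $\mathsf{OuMv}_k$ problem of Jin and Xu [JX22], whose naive cost is $N^k$ per query. We make no assumption about the hardness of that problem.

**Lemma 6.5.** *Let $d=n$, $0<\epsilon\le1$ and $h:=\lceil2/\epsilon\rceil$. Suppose a word RAM data structure handles integer entries of magnitude $O(\log n)$ with additive error $1/(4n)$, polynomial initialization time, $u=O(n^{2-\epsilon})$ and $q=O(n^{1-\epsilon})$. Then any $M\subseteq[N]^{2h}$ can be preprocessed in polynomial time so that, for online sets $U_1,\dots,U_{2h}\subseteq[N]$, the count $|M\cap(U_1\times\dots\times U_{2h})|$ is found in amortized time $O(N^{2h-1})$.*

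*Proof.* Let $N\ge2$ and $n:=N^h$, and identify $[n]$ with $[N]^h$. Put $V_{k,j}:=\mathbf 1[(k,j)\in M]$. Index $hN\le n$ columns of $K$ by pairs $(a,z)\in[h]\times[N]$, and put $K_{k,(a,z)}:=\mathbf 1[k_a=z]$. The other columns are zero.

Given the sets, let $U:=U_1\times\dots\times U_h$, which we may assume is nonempty. With $hN$ updates, set $Q_{1,(a,z)}$ to $0$ if $z\in U_a$, and to $-\lceil3\ln n\rceil$ otherwise. Then $A_{1,k}=1$ for $k\in U$, and $A_{1,k}\le n^{-3}$ for all other $k$. Writing $c_j:=\sum_{k\in U}V_{k,j}$, we obtain
$$\mathsf{Att}(Q,K,V)_{1,j}=\frac{c_j+\xi_j}{|U|+\xi},\qquad0\le\xi_j\le\xi\le n^{-2}.$$

So $|U|$ times the returned answer is within $1/4+n^{-2}<1/2$ of the integer $c_j$. Recover every $c_j$ by rounding, and sum over $j\in U_{h+1}\times\dots\times U_{2h}$. The cost is $O(hN\cdot n^{2-\epsilon}+n\cdot n^{1-\epsilon})=O(N^{2h-1})$. ∎
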